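# Near-Efficient Collusion-Resistant Auctions using Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform-price auctions of $r$ identical items in which a classifier flags suspected colluders. The known welfare guarantee compares the Conditional-Posted Price (C-PoP) mechanism with itself on a smaller market, and subtracts a term that grows with the number of false positives. We introduce the Phantom-Posted Price (P-PoP) mechanism, which has the same incentive properties, and compare it with the efficient allocation. Suppose a fraction $\theta$ of the bidders is flagged and a fraction $\beta$ are unflagged colluders. For any parameter $z\in[1,\sqrt r]$, P-PoP loses at most a fraction
$$15\sqrt{\theta/r}+e^{-z^2/4}/\sqrt r+6\min\{\beta,(z+2)/\sqrt r\}$$
of optimal welfare. For fixed $z$ this vanishes as $r$ grows, whatever the classifier does, while C-PoP can lose a constant fraction. The first term has optimal order among uniform-price mechanisms with these incentive properties. The trade-off between the other two is optimal, up to constants, among mechanisms that ration by priority. If valuations have a monotone hazard rate, a constant fraction of bidders collude, and there are no false positives, a variant loses only $O(\log r/r)$ with any number of false negatives.

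## 1 Introduction

A coalition of bidders can manipulate both standard ways of selling identical items. In the Vickrey-Clarke-Groves (VCG) auction it withholds demand to lower the price. Under a posted price with random rationing it exaggerates demand to crowd out other bidders. Kudva, Dowling and Aswani (2025) proposed using a classifier to resist both manipulations. Their C-PoP mechanism computes one price from the unflagged bids and serves flagged bidders last.

Write $\mathsf N_T,\mathsf N_F$ for the unflagged and flagged non-colluders, $\widehat{\mathsf C}$ for all flagged bidders, and $V^{\mathsf S}_k$ for the $k$-th largest valuation in a set $\mathsf S$. Their main welfare guarantee (Theorem 4.7) assumes $|\mathsf N_T|\ge r+1$ and a specified manipulation algorithm, and states that
$$\mathbb E[\mathtt{Wel}_{\text{C-PoP}}]\ge \mathbb E[\mathtt{Wel}_{\text{C-PoP}}\text{ on truthful }\mathsf N_T\cup\widehat{\mathsf C}]-|\mathsf N_F|\,\mathbb E\big(V_1^{\mathsf N_F}-V_{r+1}^{\mathsf N_T}\big)^+.\tag{1}$$
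The benchmark omits the undetected colluders, and it is not compared with optimal welfare. Our goal is to determine how close to optimal welfare, on the whole market, such a mechanism can be.

### 1.1 Mechanism Design with Side Information

Algorithms with predictions are usually judged by their consistency, when predictions are right, and their robustness, when predictions are arbitrary (Lykouris and Vassilvitskii, 2021). In auctions the predictions mostly concern valuations (Xu and Lu, 2022; Balcan et al., 2023). Predictions of collusion are due to Kudva et al. (2025). We take from them the model, the incentive requirements and the two-phase allocation. We change the pricing and rationing rules, and we prove lower bounds.

### 1.2 Collusion-Resistant Mechanisms

Goldberg and Hartline (2005) showed that truthfulness for every coalition with side payments forces posted prices. Our Lemma A.4 is a statement of this kind for one coalition under a uniform price. Chen and Micali (2012) and Deckelbaum and Micali (2017) obtain full efficiency under collusion by enlarging the bidders' strategy spaces, with no uniform-price requirement. Here each bidder submits one number and all winners pay the same price.

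### 1.3 Reserve Prices and Static Pricing

Adjustable supply (McAdams, 2007) and price floors (Goldner et al., 2020) are known remedies for demand reduction. Babaioff et al. (2023) show that a uniform-price auction with a suitable reserve retains half of optimal welfare in a much more general model with resale. For i.i.d. bidders who do not collude, one fixed price loses a fraction $O(1/\sqrt r)$ (Yan, 2011; see Chawla et al., 2020, for non-identical bidders). We use a floor for the same reason as these authors, and place it to make the loss vanish. Inserting fixed phantom reports into an order statistic goes back to Moulin (1980).

### 1.4 Contributions and Outline

Section 2 describes the model.

Section 3 shows that C-PoP can lose a constant fraction of optimal welfare, and gives two lower bounds for general classes of mechanisms.

Section 4 presents P-PoP. Our main result, Theorem 4.2, replaces the benchmark in (1) by optimal welfare. It has no separate false-positive term, needs no condition on $|\mathsf N_T|$, and lets the coalition optimize over all bid vectors. We also bound non-colluder welfare and obtain a faster rate for monotone hazard rates.

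Proofs are in the Supplementary Materials.

## 2 Auction and Bidder Model

There are $r$ identical items and $m>r$ unit-demand bidders, partitioned into non-colluders $\mathsf N$ and a coalition $\mathsf C$. A classifier partitions them into unflagged bidders $\widehat{\mathsf N}=\mathsf N_T\cup\mathsf C_F$ and flagged bidders $\widehat{\mathsf C}=\mathsf N_F\cup\mathsf C_T$. Thus $\mathsf N_F$ are the false positives and $\mathsf C_F$ the false negatives. Both partitions are arbitrary and are fixed before valuations are drawn. The auctioneer sees only the second. Put $\hat c=|\widehat{\mathsf C}|$ and
$$\theta=\hat c/m,\qquad \alpha=|\mathsf N_F|/m,\qquad \beta=|\mathsf C_F|/m,\qquad \gamma=|\mathsf C|/m.$$

**Assumption 2.1.** The valuations $V_i\ge0$ are i.i.d. from a known continuous CDF $F$ with finite mean. We write $Q=F^{-1}$, with $Q(0)=0$.

A *uniform-price* mechanism charges all winners a common price $p\ge 0$, no larger than any winning bid, and charges losers nothing. Non-colluders have quasilinear utility and bid truthfully, which will be a dominant strategy in P-PoP. A coalition that wins $q$ items gives them to its $q$ highest-valued members. Its utility is the sum of their valuations minus $qp$.

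**Assumption 2.2 (Colluder Behavior).** The coalition sees all other bids and the classification, and maximizes its utility. Among optimal bid vectors it picks one with the lowest price.

The tie-breaking rule matters only when the coalition wins nothing. It rules out raising the price for no gain.

**Definition 2.3 (Welfare and Loss).** A *recipient* is a bidder who holds an item after the coalition reallocates. Welfare $\mathtt{Wel}$ is the total valuation of the recipients, and $\mathtt{NWel}$ is that of the recipients in $\mathsf N$. Let $\mathtt{Opt}$ be the sum of the $r$ largest valuations and $\mathrm{OPT}=\mathbb E[\mathtt{Opt}]$. The *loss* of a mechanism is $1-\mathbb E[\mathtt{Wel}]/\mathrm{OPT}$.

**Definition 2.4 (Admissibility).** A deterministic uniform-price mechanism is *admissible* if it is dominant-strategy incentive-compatible (DSIC) for each individual bidder, and truthful bidding is dominant for the coalition when $\mathsf C=\widehat{\mathsf C}$. Lotteries over such mechanisms are also admissible.

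These are the incentive properties of C-PoP, viewed as a lottery over serving orders. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

## 3 Weakness to Collusion

### 3.1 C-PoP with Collusion

Inequality (1) charges nothing for false negatives. Measured against optimal welfare, their cost does not vanish.

**Proposition 3.1.** Let $F$ be uniform on $[0,1]$, $|\mathsf N|=|\mathsf C|=2r$ and $\widehat{\mathsf C}=\emptyset$. As $r\to\infty$, the loss of C-PoP tends to $1/63$, and the right side of (1) is $(6/7+o(1))\,\mathrm{OPT}$.

### 3.2 The Cost of Truthfulness

Flagging bidders has a cost even when every flag is correct.

**Theorem 3.2.** There are absolute constants $a,\theta_0,K_0>0$ with the following property. If $m\ge2r$ and $\theta r\ge K_0$, then for some bounded continuous $F$, every admissible mechanism has loss at least $a\sqrt{\theta/r}$ when nobody colludes. If $\theta\le\theta_0$, the same bound holds when $\mathsf C=\widehat{\mathsf C}$ and all bids are truthful.

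### 3.3 The Cost of Undetected Colluders

A *price-and-ration* mechanism is a uniform-price mechanism of the following form. The price is any function of the bids and of random coins. Bids above the price are served in a possibly random order that does not depend on the bids. Leftover items may go to bids equal to the price. The class includes C-PoP with any oracle, VCG with any reserve, and Posted Price. We consider mechanisms to which best responses exist.

**Theorem 3.3.** There are absolute constants $a,z_0>0$ with the following property. If $m\ge2r$ and $z_0\le z\le\sqrt r/z_0$, then for some bounded continuous $F$, every price-and-ration mechanism satisfies at least one of the following.

1. Its loss is at least $a\,e^{-16z^2}/\sqrt r$ when nobody colludes.
2. For some coalition with $\gamma\le5z/\sqrt r$, every best response gives loss at least $az/\sqrt r$.

In particular, exact efficiency without collusion forces a constant loss with collusion.

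## 4 P-PoP Mechanism

P-PoP departs from C-PoP in three ways. First, it computes the price as if the flagged bidders had bid evenly spaced quantiles of $F$. Second, it imposes a floor, which limits the gain from withholding demand. Third, it serves flagged bidders in a public order, so the coalition has no reason to hedge by requesting items it does not need.

### 4.1 Mechanism Design

**Algorithm 1 (P-PoP).** The parameter is $z\in[1,\sqrt r]$.

1. Announce an order of $\widehat{\mathsf C}$. Set $u_0=\min\{1,(r+z\sqrt r)/m\}$ and $p_0=Q(1-u_0)$.
2. List the bids of $\widehat{\mathsf N}$ together with the *phantom bids* $Q(1-k/\hat c)$, $k=1,\dots,\hat c$.
3. Let $p$ be the larger of $p_0$ and the $(r+1)$-th largest entry of the list.
4. **Phase 1.** Sell at price $p$ to every bidder in $\widehat{\mathsf N}$ who bids strictly above $p$.
5. **Phase 2.** Sell the remaining items at price $p$, in the announced order, to bidders in $\widehat{\mathsf C}$ who bid strictly above $p$.

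At most $r$ entries exceed $p$, so Phase 1 is feasible. The mechanism is deterministic and needs no dynamic program.

### 4.2 Truthfulness

**Theorem 4.1 (P-PoP Truthfulness).** P-PoP is an admissible price-and-ration mechanism.

### 4.3 P-PoP with Misclassified Bidders

**Theorem 4.2 (Welfare Guarantee).** Under Assumptions 2.1 and 2.2, for every coalition and every classification,
$$\mathbb E[\mathtt{Wel}_{\text{P-PoP}}]\ge\left(1-15\sqrt{\frac\theta r}-\frac{e^{-z^2/4}}{\sqrt r}-6\min\Big\{\beta,\frac{z+2}{\sqrt r}\Big\}\right)\mathrm{OPT}.$$

The difficulty is that the coalition moves the price after seeing all valuations, so we cannot condition on the price. The proof uses local deviations of the coalition to bound the numbers of unsold items and rationed bidders by quantities that do not depend on its strategy.

**Remark 4.3 (Optimality).** Let $m\ge 2r$ and $\max\{\sqrt\theta,e^{-r/4}\}\le\delta\le1/2$, and take $z=2\sqrt{\ln(1/\delta)}$. The loss is then at most $16\delta/\sqrt r$ without false negatives, and it is always $O(\sqrt{\log(1/\delta)/r})$.

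When $\theta r\ge K_0$, Theorem 3.2 shows that no admissible mechanism can improve the first bound beyond order $\sqrt{\theta/r}$. For small $\delta$ and large $r$, apply Theorem 3.3 with parameter $\min\{\sqrt{\ln(1/\delta)/32},\sqrt r/z_0\}$. It shows that every price-and-ration mechanism meeting the first bound has worst-case loss $\Omega(\sqrt{\log(1/\delta)/r})$. So P-PoP attains the optimal consistency-robustness trade-off in this class, up to constants.

The right side of (1) is at most $\mathrm{OPT}$. For fixed $z$, Theorem 4.2 therefore never falls below (1) by more than $O(\mathrm{OPT}/\sqrt r)$, and it can exceed (1) by a constant fraction of $\mathrm{OPT}$. It does not dominate (1) on every instance, because C-PoP is exactly efficient when nobody is flagged and nobody colludes. By Theorem 3.3, a price-and-ration mechanism with vanishing worst-case loss must give that up.

We turn to the non-colluders. In the efficient allocation each bidder receives expected value $\mathrm{OPT}/m$.

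**Theorem 4.4 (Non-colluder Welfare Guarantee).** Under Assumptions 2.1 and 2.2, each bidder in $\mathsf N_T$ receives expected value at least $(1-\pi/\sqrt r)\,\mathrm{OPT}/m$. Moreover,
$$\mathbb E[\mathtt{NWel}_{\text{P-PoP}}]\ge\left(\Big(1-\frac{\pi}{\sqrt r}\Big)\frac{|\mathsf N|}{m}-3\min\Big\{\alpha,\frac{z+4}{\sqrt r}\Big\}\right)\mathrm{OPT}.$$

**Remark 4.5.** Theorem 4.9 of Kudva et al. (2025) is (1) with $\mathtt{NWel}$ in place of $\mathtt{Wel}$. We use a different benchmark because that inequality can fail. Take $r=1$, uniform valuations, two non-colluders, two colluders and no flags. The non-colluders win exactly when they hold the highest valuation, so the left side is $\frac12\cdot\frac45$. The right side is $\frac23$.

### 4.4 A Variant for Monotone Hazard Rates

*P-PoP with margin $\sigma$* replaces the $\sigma$ largest phantom bids (all of them, if $\hat c<\sigma$) by zero. Theorem 4.1 still holds. The margin makes unsold items rare, at the cost of more rationing. Rationing the coalition costs little, because it drops its lowest-valued members.

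Recall that $F$ has a *monotone hazard rate* if $-\ln(1-F)$ is convex on $[0,\infty)$. Uniform and exponential distributions qualify.

**Theorem 4.6.** Let Assumptions 2.1 and 2.2 hold, with $r\ge68$ and $m\ge4r$. Take $z=4\sqrt{\ln r}$ and $\sigma=\lceil z\sqrt r\rceil$. Then the loss is $O(\sqrt{\log r/r})$. If $F$ has a monotone hazard rate and $\gamma>0$, the loss is
$$O\left(\frac{\log r}{\gamma r}+\min\Big\{\alpha,\sqrt{\frac{\log r}{r}}\Big\}\right),$$
whatever the number of false negatives.

Like (1), this bound charges only for false positives, but its benchmark is optimal welfare. On the instance of Proposition 3.1 it gives loss $O(\log r/r)$.

## 5 Conclusion

Phantom bids, a price floor and a public serving order make a conditional posted price asymptotically efficient under arbitrary classification errors, with an optimal worst-case trade-off. We have not optimized constants, and the bounds are mainly informative for large $r$. It remains open to treat several coalitions or a partially informed coalition, and to extend Theorem 3.3 beyond priority rationing.

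# Supplementary Materials

## A Additional Results

Sections A.1–A.3 concern P-PoP with any integer margin $\sigma\ge0$. The quantiles $U_i=1-F(V_i)$ are i.i.d. uniform on $[0,1]$. For a price $p\ge p_0$, let $D_{\mathsf S}(p)=|\{i\in\mathsf S:V_i>p\}|$, omitting the subscript for the set of all bidders. Let $\Phi(p)$ be the number of phantoms above $p$, and put
$$T(p)=D_{\mathsf N_T}(p),\qquad Y(p)=D_{\widehat{\mathsf N}}(p)+\Phi(p).$$
With $u=1-F(p)$, the definition of the phantoms gives
$$\hat cu-1-\sigma\le\Phi(p)\le(\hat cu-\sigma)^+.\tag{2}$$
Also $r\le mu_0\le2r$. The positive phantoms are distinct. We discard the null event that a valuation equals another valuation, a phantom or $p_0$.

### A.1 Bidding in P-PoP with Collusion

**Lemma A.1.** A best response satisfying Assumption 2.2 exists. For any such response, let $p$ be the price, $S$ the number of items sold, and $j,l$ the numbers won by $\mathsf C_F,\mathsf C_T$. Then:

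(a) Every recipient has valuation above $p$.

(b) If $S<r$ and $j+l<D_{\mathsf C}(p)$, then $l=|\mathsf C_T|$ and $T(p)+\Phi(p)+j=r$.

(c) If $S<r$, then either $p=p_0$ and $S=D(p_0)$, or both $S\ge r-\Phi(p)+D_{\widehat{\mathsf C}}(p)$ and $Y(p)\ge r$.

*Proof.* Any bid vector with price $p$ satisfies $T(p)+\Phi(p)+j\le r$. Call it *tight* if equality holds.

For $p'\in[p_0,p]$, consider the following deviation $(p',j',l')$. Some $j'$ members of $\mathsf C_F$ and $l'$ members of $\mathsf C_T$ bid above $p$. The rest of $\mathsf C_F$ bid exactly $p'$, and the rest of $\mathsf C_T$ bid zero. If $p>p_0$, at least $r+1$ entries of the new list are at least $p'$. Hence the new price is $p'$ whenever $T(p')+\Phi(p')+j'\le r$. If also $D_{\mathsf N}(p')+j'+l'\le r$, the coalition wins exactly $j'+l'$ items.

Call $p_0$, and each phantom or non-colluder valuation above $p_0$, a *breakpoint*. Take $p'$ to be the largest breakpoint not exceeding $p$, and let the coalition's current winners be the high bidders. This preserves the allocation. There are finitely many pairs of a breakpoint and a quantity, so a best response with lowest price exists, and its price is a breakpoint. In particular, no colluder's valuation equals $p$.

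(a) Suppose a colluding recipient has valuation below $p$. Deviate with $p'=p$ and with all but one of the coalition's winners bidding high. They still win, so the coalition sheds an unprofitable item, a contradiction. Non-colluding recipients bid their valuations, which exceed $p$.

For the rest of the proof $S<r$. All bids above $p$ then win, so $S=D_{\mathsf N}(p)+j+l$.

(b) One more item at price $p$ is strictly profitable. If $l<|\mathsf C_T|$, the deviation $(p,j,l+1)$ obtains it. So $l=|\mathsf C_T|$, and hence $j<|\mathsf C_F|$. If the response were not tight, $(p,j+1,l)$ would obtain it.

(c) If $j+l=D_{\mathsf C}(p)$ and $p=p_0$, the first alternative holds. In all other cases we claim that the response is tight and $l\ge D_{\mathsf C_T}(p)$. By (a) and (b), we need only treat $j+l=D_{\mathsf C}(p)$ and $p>p_0$.

Let $p'$ be the next breakpoint below $p$. Passing to $p'$ adds exactly one non-colluder or phantom to the counts, so $D_{\mathsf N}(p')+j+l\le S+1\le r$. If the response were not tight, $(p',j,l)$ would give the same quantity at a lower price. If $j\ge1$ and $l<|\mathsf C_T|$, so would $(p',j-1,l+1)$. Thus the response is tight, and either $l=|\mathsf C_T|$ or $l=D_{\mathsf C}(p)$. This proves the claim.

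Now $S=T(p)+j+D_{\mathsf N_F}(p)+l\ge r-\Phi(p)+D_{\widehat{\mathsf C}}(p)$. By (a), $j\le D_{\mathsf C}(p)-l\le D_{\mathsf C_F}(p)$, so tightness gives $Y(p)\ge r$. ∎

### A.2 A Bound for Each Valuation Profile

Let $p^*$ be the price when all of $\mathsf C_F$ bid zero, and $u^*=1-F(p^*)$. These depend only on the valuations of $\mathsf N_T$. We have $p\ge p^*\ge p_0$, and $u^*>0$ almost surely. Define
$$Z=(r-D(p_0))^++\sup_{p'\ge p_0}\big(\Phi(p')-D_{\widehat{\mathsf C}}(p')\big),$$
$$W=(Y(p^*)-r)^++\big(D_{\widehat{\mathsf C}}(p^*)-\Phi(p^*)\big)^+.$$
The supremum is nonnegative, as one sees by taking $p'$ large.

Among the members of $\mathsf N_F$ with valuation above $p^*$, let $\Lambda_{\mathsf N}$ be the total valuation of the last $W$ in the announced order. Among the colluders with valuation above $p^*$, let $\Lambda_{\mathsf C}$ be the sum of the $W$ smallest excesses $V_i-p^*$. In each case take all of them if there are fewer than $W$. None of these quantities depends on the coalition's bids.

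Call a bidder *rationed* if its valuation exceeds $p$ and it is not a recipient.

**Lemma A.2.** No bidder in $\mathsf N_T$ is rationed, the rationed non-colluders have total valuation at most $\Lambda_{\mathsf N}$, and
$$\mathtt{Wel}\ge(1-Z/r)\,\mathtt{Opt}-\Lambda_{\mathsf N}-\Lambda_{\mathsf C}.$$

*Proof.* Phase 1 gives the first statement.

Suppose $S=r$. By Lemma A.1(a), the number of non-recipients with valuation above $p^*$ is $D(p^*)-r\le W$. Everyone in $\mathsf N_F$ who comes after a rationed member of $\mathsf N_F$ is a non-recipient. So is every colluder whose valuation is below that of a rationed colluder. Hence every rationed bidder is counted in $\Lambda_{\mathsf N}$ or $\Lambda_{\mathsf C}$.

Suppose $S<r$. Then no non-colluder is rationed. If a colluder is rationed, Lemma A.1(b) applies. The number of colluding non-recipients with valuation above $p^*$ is then
$$D_{\mathsf C}(p^*)-j-|\mathsf C_T|\le D_{\mathsf C_F}(p^*)+T(p)+\Phi(p)-r\le Y(p^*)-r\le W.$$
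Again every rationed bidder is counted.

By Lemma A.1(a), $\mathtt{Wel}=Sp+\sum_i(V_i-p)^+-\sum_{i\text{ rationed}}(V_i-p)$. The first two terms together are at least the sum of the $S$ largest valuations, which is at least $(S/r)\,\mathtt{Opt}$. The last sum is at most $\Lambda_{\mathsf N}+\Lambda_{\mathsf C}$. Finally, $r-S\le Z$ by Lemma A.1(c). ∎

### A.3 Expected Losses

Put $I=\mathbb E[V_i\mathbf 1\{V_i>p_0\}]$ and
$$\omega=2\sqrt{\theta/r}+\min\{\beta,(z+2)/\sqrt r\}+2\sigma/r.$$

**Lemma A.3.** We have $mI\le3\,\mathrm{OPT}$, $\ \mathbb E\Lambda_{\mathsf N}\le3\min\{\alpha,\omega\}\,\mathrm{OPT}$ and $\mathbb E\Lambda_{\mathsf C}\le3\omega\,\mathrm{OPT}$. The loss is at most
$$\mathbb EZ/r+(\mathbb E\Lambda_{\mathsf N}+\mathbb E\Lambda_{\mathsf C})/\mathrm{OPT}.\tag{3}$$

*Proof.* Harris's inequality (Harris, 1960) says that a nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance. Here $\mathtt{Opt}$ is nondecreasing in the valuations, and $Z$ is bounded and nonincreasing. So Lemma A.2 gives (3).

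*Step 1: the benchmark.* Allocate the items uniformly at random among the bidders with valuation above $p_0$. Such a bidder, facing $D'$ others, wins with probability at least $r/(r+D')$. Since $\mathbb ED'\le2r$, Jensen's inequality gives $\mathrm{OPT}\ge mI/3$.

*Step 2: leaving one bidder out.* For each bidder $i$ there is a threshold $t_i$, depending only on the other valuations, such that $V_i>p^*$ exactly when $V_i>t_i$, and then $p^*=t_i$. For $i\notin\mathsf N_T$ take $t_i=p^*$. For $i\in\mathsf N_T$ take the threshold of Section B.4. Integrating over $V_i$ gives, for every nonnegative function $g$ of the other valuations,
$$\mathbb E\big[g\,\mathbf 1\{V_i>p^*\}/u^*\big]\le\mathbb Eg.\tag{4}$$
This device is familiar from false discovery rate proofs (Benjamini and Yekutieli, 2001).

If $p^*>p_0$, then $T(p^*)+\Phi(p^*)=r$. So (2) and (4) give $r\,\mathbb E[\mathbf 1\{p^*>p_0\}/u^*]\le|\mathsf N_T|+\hat c\le m$. Since $1/u_0\le m/r$,
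$$\mathbb E[1/u^*]\le2m/r.\tag{5}$$

*Step 3: the bound $\mathbb E[W/u^*]\le m\omega$.* Write $W=W'+W''$ for the two terms defining $W$.

Since $T(p^*)+\Phi(p^*)\le r$, we have $W'\le D_{\mathsf C_F}(p^*)$. Thus $\mathbb E[W'/u^*]\le m\beta$ by (4). We also have $W'\le Y(p^*)(Y(p_0)-r)^+/r$. Expand $Y(p^*)$ into the indicators of the unflagged bidders and $\Phi(p^*)\le\hat cu^*$. On the event $V_i>p^*$, bidder $i\in\widehat{\mathsf N}$ contributes exactly one to $Y(p_0)$, so (4) applies and yields
$$\mathbb E[W'/u^*]\le\frac mr\,\mathbb E(Y(p_0)+1-r)^+\le\frac mr\Big(z\sqrt r+1+\frac{\sqrt{2r}}2\Big)\le\frac{m(z+2)}{\sqrt r}.$$
Here we used that $Y(p_0)$ has mean at most $r+z\sqrt r$ and variance at most $2r$.

Given the valuations of $\mathsf N_T$, the count $D_{\widehat{\mathsf C}}(p^*)$ is binomial with mean $\lambda=\hat cu^*$. If $\sigma=0$, then $0\le\lambda-\Phi(p^*)\le\min\{1,\lambda\}$, so the conditional second moment of $W''$ is at most $2\lambda$. At a given price, the margin adds at most $\sigma$ to $W''$. The conditional mean of $W''$ is therefore at most $\sqrt{2\lambda}+\sigma$. By Jensen's inequality and (5),
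$$\mathbb E[W''/u^*]\le2m\sqrt{\theta/r}+2m\sigma/r.$$

*Step 4: the rationed bidders.* Condition on the valuations of $\mathsf N_T$ and on which other bidders have valuation above $p^*$. This determines $W$. The valuations of those other bidders are then i.i.d. with mean at most $I/u^*$. The sum of the $W$ smallest excesses is at most the sum over any fixed $W$ of them. Hence
$$\mathbb E\Lambda_{\mathsf N}\le I\,\mathbb E\big[\min\{W,D_{\mathsf N_F}(p^*)\}/u^*\big]\le mI\min\{\omega,\alpha\},\qquad\mathbb E\Lambda_{\mathsf C}\le mI\omega.$$
Step 1 completes the proof. ∎

### A.4 Prices in Admissible Mechanisms

**Lemma A.4.** Fix a deterministic admissible mechanism and the bids of $\widehat{\mathsf N}$. The price is the same for all bid vectors of $\widehat{\mathsf C}$ at which $\widehat{\mathsf C}$ wins at least one item.

*Proof.* Treat $\widehat{\mathsf C}$ as the coalition. Truthfulness implies that each attainable quantity $q\ge1$ has a single price $P(q)$, and that truthful bids obtain an optimal quantity. If $P(q)=0$, all smaller attainable quantities are also free, since otherwise no type would choose them.

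Suppose $P$ is not constant. Let $q$ be the first attainable quantity at which it changes, and $q^-\ge 1$ the preceding one. One of $P(q^-),P(q)$ is positive, so all quantities at least $q$ have positive price. A bid vector with only $q$ positive entries therefore wins at most $q$ items. Below, $L$ is large and $\epsilon>0$ is small.

*Case 1: $P(q)<P(q^-)$.* Take $q^-$ valuations equal to $L$, another $q-q^-$ equal to $P(q)-\epsilon$, and the rest zero. The coalition strictly prefers $q$ to every smaller attainable quantity, so it wins exactly $q$ items. Some winner then pays more than its bid, a contradiction.

*Case 2: $P(q)>P(q^-)$.* Take $q$ valuations equal to $L$ and the rest zero. Exactly these $q$ members win. Lower their bids one at a time to $P(q)+\epsilon$. By individual DSIC, the bidder whose bid was just lowered still wins at price $P(q)$. No smaller positive quantity has that price, so all $q$ still win. At the end the coalition's truthful utility is $q\epsilon$. Buying $q^-$ items would give more than $q^-(P(q)-P(q^-))$, a contradiction. ∎

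## B Missing Proofs

Notation introduced in Sections B.2 and B.3 is local to each.

### B.1 Proof of Proposition 3.1

With no flags, C-PoP is VCG (Kudva et al., 2025, Proposition 4.5). The coalition chooses $q$ to maximize $\sum_{i\le q}V^{\mathsf C}_i-qV^{\mathsf N}_{r-q+1}$. Put $q=xr$. By uniform convergence of order statistics, this utility divided by $r$ converges uniformly to $x-x^2/4-x(1+x)/2$, whose unique maximizer is $x=1/3$. Thus
$$\mathbb E[\mathtt{Wel}]/r\to1-\tfrac14\big((1/3)^2+(2/3)^2\big)=31/36.$$
Also $\mathrm{OPT}/r\to7/8$, and the right side of (1) divided by $r$ tends to $3/4$. The two ratios are $62/63$ and $6/7$. ∎

### B.2 Proof of Theorem 3.2

The idea is that a nearly efficient price must track the flagged bidders' demand, which Lemma A.4 forbids.

Take $\mathsf C\subseteq\widehat{\mathsf C}$ with $|\mathsf C|=\gamma m$, and put
$$K=\gamma r,\qquad d=\gamma^{-1/4}\sqrt r,\qquad t=(r-d)/m,\qquad V_i=2-U_i+\mathbf 1\{U_i<t\}.$$
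Let everyone bid truthfully and let $\mathsf C$ reallocate its items.

**Claim.** If $\gamma$ is small enough and $K$ is large enough, every deterministic admissible mechanism has $\mathbb E[\mathtt{Opt}-\mathtt{Wel}]=\Omega(\sqrt K)$.

The theorem follows by taking $|\mathsf C|=\min\{\hat c,\lfloor\theta_0m\rfloor\}$, so that $\theta_0\theta/2\le\gamma\le\theta_0$. Indeed $\mathrm{OPT}\le3r$, forbidding reallocation only lowers welfare, and the bound passes to lotteries because $F$ does not depend on the mechanism.

If the claim fails, there is a sequence of instances with $\gamma\to0$, $K\to\infty$ and $\mathbb E[\mathtt{Opt}-\mathtt{Wel}]=o(\sqrt K)$. Along it, $\sqrt r=o(d)$, $d=o(r)$ and $\gamma d=o(\sqrt K)$. With $n=|\mathsf N|$, eventually $n-r\ge m/3$.

Label a bidder *high* if $U_i<t$ and *low* otherwise. Let $X$, $A$ and $B$ count the high bidders, high recipients and low recipients, with subscripts restricting them to $\mathsf N$ or $\mathsf C$. Let $S=A+B$. The efficient allocation maximizes the total of each of the three summands in $V_i=1+\mathbf 1\{U_i<t\}+(1-U_i)$. Hence
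$$L:=(r-S)+(\min\{r,X\}-A)\le\mathtt{Opt}-\mathtt{Wel},\qquad\mathbb EL=o(\sqrt K).$$

Let $J=(r-X)^+$. Then $\mathbb EJ=O(d)$ and $\mathbb P(J\ge1)\to1$. Let $t+w$ be the $J$-th smallest quantile among the low members of $\mathsf N$, with $w=0$ if $J=0$. Let $y=(1-F(p)-t)^+$, where $p$ is the price, with $y=0$ if nobody wins. We show that $y$ is close to $w$.

*Step 1: two identities.* By DSIC, a bidder $i\in\mathsf N$ almost surely wins exactly when $U_i<\tau_i$, for some $\tau_i$ independent of $U_i$, and then $1-F(p)=\tau_i$. Thus
$$\mathbb E[y\,\mathbf 1\{i\text{ is high and wins}\}]=t\,\mathbb E(\tau_i-t)^+=t\,\mathbb P(i\text{ is low and wins}).$$
Summing over $i$ and using $B_{\mathsf N}\le r-A\le J+L$ gives
$$\mathbb E[A_{\mathsf N}y]\le t(\mathbb EJ+\mathbb EL).\tag{6}$$
Given the labels, $w$ has mean $J(1-t)/(n-X_{\mathsf N}+1)$. The binomial law satisfies $\mathbb P(X_{\mathsf N}=x)\frac{x(1-t)}{n-x+1}=t\,\mathbb P(X_{\mathsf N}=x-1)$ for $1\le x\le n$. Since $n\ge r$,
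$$\mathbb E[X_{\mathsf N}w]=t\,\mathbb E(r-1-X)^+\ge t(\mathbb EJ-1).\tag{7}$$

*Step 2: spacings.* Condition on labels with $J\ge1$. The low quantiles of $\mathsf N$ cut $[t,t+w]$ into $J$ gaps. Write these quantiles as $t+(1-t)(1-e^{-E})$ with $E$ standard exponential. The spacings of exponential order statistics are independent exponentials. So the $i$-th gap is at most $\xi_i/(n-X_{\mathsf N}-i+1)\le3\xi_i/m$, with $\xi_i$ i.i.d. standard exponential. Put
$$\Gamma=\max_{0\le k\le J}\Big(\sum_{i=J-k+1}^J\xi_i-2k\Big).$$
Using $x^+\le e^{x/2}$ gives $\mathbb E\Gamma\le\sum_{k\ge1}(2/e)^k<3$. For every $k$, the last $k$ gaps have total length at most $3(2k+\Gamma)/m$.

When $J\ge1$ we have $X_{\mathsf N}-A_{\mathsf N}\le\min\{L,r\}$ and $w\le3(2r+\Gamma)/m$. Therefore
$$\mathbb E[(X_{\mathsf N}-A_{\mathsf N})w]=o(r\sqrt K/m).\tag{8}$$

Suppose $y<w$. Every low recipient has quantile at most $t+y$. So $w-y$ is at most the length of the last $J-B_{\mathsf N}$ gaps, and $J-B_{\mathsf N}\le L+B_{\mathsf C}$. Moreover, $B_{\mathsf C}$ is at most the number of low colluders with quantile below $t+w$. That number has expectation at most $|\mathsf C|\,\mathbb Ew/(1-t)\le3\gamma\,\mathbb EJ=o(\sqrt K)$. Hence
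$$\mathbb E(w-y)^+=o(\sqrt K/m).\tag{9}$$

*Step 3: the price tracks demand.* We have
$$A_{\mathsf N}(y-w)^+=A_{\mathsf N}y-X_{\mathsf N}w+(X_{\mathsf N}-A_{\mathsf N})w+A_{\mathsf N}(w-y)^+.$$
By (6)–(9), its expectation is $o(r\sqrt K/m)$. Also $A_{\mathsf N}\ge\min\{r,X\}-L-X_{\mathsf C}\ge r/2$ with probability tending to one. Together with (9), this gives $m|y-w|/\sqrt K\to0$ in probability.

*Step 4: the contradiction.* If $\mathsf C$ wins nothing and $J\ge1$, then $L\ge X_{\mathsf C}$. Since $X_{\mathsf C}/K\to1$ in probability, $\mathsf C$ wins an item with probability tending to one.

Redraw the valuations of $\mathsf C$ independently, obtaining $y',w',J',X'_{\mathsf C}$. By Lemma A.4, $\mathbb P(y=y')\to1$. Step 3 then gives $m|w-w'|/\sqrt K\to0$ in probability.

On the other hand, $J-J'=X'_{\mathsf C}-X_{\mathsf C}$ with probability tending to one. The latter difference has variance $2|\mathsf C|t(1-t)\ge(1-o(1))K$. By the central limit theorem, $k:=|J-J'|\ge\sqrt K$ with probability at least $1/4$ eventually. Given all labels, $|w-w'|$ is a sum of $k$ uniform spacings on $[t,1]$. Its mean is at least $k/(2m)$, and its variance is at most $1/k$ times its squared mean. So $|w-w'|\ge\sqrt K/(4m)$ with probability at least $1/4-o(1)$, a contradiction. ∎

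### B.3 Proof of Theorem 3.3

The idea is that the coalition can imitate a rare shortfall in demand, at which an efficient mechanism must lower its price.

Put $d=z\sqrt r$, $t_1=(r-d)/m$, $t_2=(r+d)/m$, and
$$V_i=2-U_i+10\cdot\mathbf 1\{U_i<t_2\}+\mathbf 1\{U_i<t_1\}.$$
Call a valuation *top* if $U_i<t_1$, *high* if $U_i<t_2$, and *low* otherwise. Low valuations lie in $[1,2]$ and high ones in $(11,13]$. Let $X,X_1$ count the high and top bidders, $A,A_1$ the high and top recipients, and $S$ the items sold. As in Section B.2,
$$L:=\mathtt{Opt}-\mathtt{Wel}\ge(r-S)+10(\min\{r,X\}-A)+(\min\{r,X_1\}-A_1).\tag{10}$$

Suppose the theorem fails. Since $\mathrm{OPT}\le13r$, there is a sequence of instances with $z\to\infty$ and $d/r\to0$ that has two properties. Without collusion, $\mathbb EL=o(\sqrt r\,e^{-16z^2})$. Every coalition of size at most $5dm/r$ has a best response with $\mathbb EL=o(d)$, uniformly over coalitions.

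Form $\mathsf C$ by including each bidder independently with probability $\rho=4d/(r+d)$. Its size exceeds $5dm/r$ with probability $e^{-\Omega(d)}=o(1/r)$. So $\mathbb EL=o(d)$ also holds for this random coalition under those best responses.

*Step 1: an available deviation.* Let each high colluder, with probability $1/2$, bid a fresh draw from $F$ conditioned on being low. All other bids are truthful. Averaged over $\mathsf C$, the bids are i.i.d. and are high with probability $t_2(1-\rho/2)=t_1$. Their laws conditional on being high or low are unchanged. Let $\mathbb P'$ be the resulting law of bids and coins, and $\mathbb P_0$ the truthful law. Since $t_2\le3/4$ eventually,
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P'}{d\mathbb P_0}\Big)^2\Big]=\Big(1+\frac{(t_2-t_1)^2}{t_2(1-t_2)}\Big)^m\le e^{16z^2}.$$

Let $\mathcal B$ be the event that there are at most $r-d/2$ high bids and that, in addition, the price exceeds $2$ or at least $d/2$ high bids lose. Without collusion, (10) gives $L\ge d/2$ on $\mathcal B$. So $\mathbb P_0(\mathcal B)=o(e^{-16z^2})$, and Cauchy–Schwarz gives $\mathbb P'(\mathcal B)\to0$.

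Under the deviation, with probability tending to one, there are at most $r-d/2$ high bids, and $(2-o(1))d$ of them come from colluders. Outside $\mathcal B$, at least $(3/2-o(1))d$ of these colluders then win at a price of at most $2$. No colluder bids above its valuation, so the coalition's utility is never negative. The deviation, and hence the best response, has expected utility at least $(27/2-o(1))d$.

*Step 2: the best response often makes the price low.* Let $K$ be the number of high colluders. Then $\mathbb E|K-4d|=o(d)$. By (10), there are at most $(r-X)^++L/10$ low recipients, which is $o(d)$ in expectation. The high colluders contribute utility at most $2K$ when $p\ge11$, and at most $13K$ otherwise. Therefore
$$(27/2-o(1))d\le8d+44d\,\mathbb P(p<11),$$
and $\mathbb P(p<11)\ge1/8-o(1)$.

*Step 3: a low price wastes welfare.* Let $\mathsf R$ consist of the high colluders and the last $\lceil d/2\rceil$ high non-colluders in the serving order. The order and $\mathsf C$ are independent of the valuations, and a high bidder fails to be top with probability $2d/(r+d)\to0$. So with probability tending to one, at most $d/4$ members of $\mathsf R$ are not top, $X\ge r+d/2$, and $X_1\le r$.

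Suppose these events hold and $p<11$. At least $d/2$ high bidders are non-recipients. All high non-colluders bid above $p$, so the unserved ones form a final segment of them in the serving order. Thus at least $d/2$ members of $\mathsf R$ are non-recipients, and at least $d/4$ of these are top. By (10), $L\ge d/4$. Hence $\mathbb EL\ge(1/32-o(1))d$, a contradiction. ∎

### B.4 Proof of Theorem 4.1

For $i\in\widehat{\mathsf N}$, let $t_i$ be the larger of $p_0$ and the $r$-th largest of the other entries of the list. If its bid $b_i$ exceeds $t_i$, the price is $t_i$ and $i$ wins. If $b_i\le t_i$, the price is at least $b_i$ and $i$ loses. So truthful bidding is dominant.

A bidder in $\widehat{\mathsf C}$ affects neither the price nor whether an item remains at its turn, so truthful bidding is dominant for it too.

If $\mathsf C=\widehat{\mathsf C}$, the coalition faces a fixed price $p$ and a fixed supply $s$. Truthful bids obtain $\min\{s,D_{\mathsf C}(p)\}$ items, which is optimal after reallocation. Finally, serving $\widehat{\mathsf N}$ and then $\widehat{\mathsf C}$ is an order that does not depend on the bids. ∎

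### B.5 Proof of Theorem 4.2

By Lemma A.3, the loss is at most $\mathbb EZ/r+6\omega$. We bound the two terms of $Z$.

If $u_0=1$, the first term is zero. Otherwise $D(p_0)$ is binomial with mean $\lambda=r+z\sqrt r\le2r$, so $\mathbb Ee^{s(\lambda-D(p_0))}\le e^{\lambda s^2/2}$ for $s>0$. Use $x^+\le e^{sx-1}/s$ with $s=z\sqrt r/\lambda$. This gives
$$\mathbb E(r-D(p_0))^+\le\frac{\lambda}{ez\sqrt r}\,e^{-z^2r/(2\lambda)}\le\sqrt r\,e^{-z^2/4}.\tag{11}$$

Let $G(x)=|\{i\in\widehat{\mathsf C}:U_i\le x\}|$ and $\Xi=\sup_{0\le x\le u_0}(\hat cx-G(x))$. By (2), the second term of $Z$ is at most $(\Xi-\sigma)^+$. By symmetrization with independent uniform signs $\varepsilon_i$,
$$\mathbb E\Xi\le2\,\mathbb E\sup_{x\le u_0}\sum_{i\in\widehat{\mathsf C}}\varepsilon_i\mathbf 1\{U_i\le x\}.$$
Given the quantiles, this supremum is the maximum of a simple random walk with $G(u_0)$ steps. By the reflection principle its mean is at most $\sqrt{G(u_0)}$. Hence $\mathbb E\Xi\le2\sqrt{\hat cu_0}\le2\sqrt{2\theta r}$.

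With $\sigma=0$, the loss is at most
$$e^{-z^2/4}/\sqrt r+(12+2\sqrt2)\sqrt{\theta/r}+6\min\{\beta,(z+2)/\sqrt r\},$$
and $12+2\sqrt2<15$. ∎

### B.6 Proof of Theorem 4.4

We may assume $r>\pi^2$, since otherwise the bounds are nonpositive. By Lemma A.1(a) and (c), either $p=p_0$, or $D(p)\ge r$, or $Y(p)\ge r$.

Fix $i\in\mathsf N$ and condition on $V_i=v$, where $x=1-F(v)<r/m$. Then $v>p_0$. If $v\le p$, it follows that $D(v)\ge r$ or $Y(v)\ge r$. Each of these counts has mean at most $mx$ and variance at most $r$. Cantelli's inequality gives
$$\mathbb P(V_i>p\mid V_i=v)\ge h(x):=1-\frac{2r}{r+(r-mx)^2}.$$
On $[0,r/m]$, both $h(x)$ and $Q(1-x)$ are decreasing, and the average of $h$ is at least $1-\pi/\sqrt r$. Chebyshev's integral inequality gives
$$\mathbb E[V_i\mathbf 1\{V_i>p\}]\ge\Big(1-\frac\pi{\sqrt r}\Big)\int_0^{r/m}Q(1-x)\,dx\ge\Big(1-\frac\pi{\sqrt r}\Big)\frac{\mathrm{OPT}}m.$$
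The last step holds because each bidder wins with probability $r/m$ in the efficient allocation.

Bidders in $\mathsf N_T$ are never rationed, which proves the first statement. For the second, sum over $\mathsf N$ and subtract $\mathbb E\Lambda_{\mathsf N}$, using Lemmas A.2 and A.3 and $\omega\le(z+4)/\sqrt r$. ∎

### B.7 Proof of Theorem 4.6

The hypotheses give $1\le z\le\sqrt r$, $u_0\le1/2$ and $\omega=O(\sqrt{\log r/r})$. We bound the terms of (3), with $G$ and $\Xi$ as in Section B.5.

*Unsold items.* The process $M(x)=(\hat cx-G(x))/(1-x)$ is a martingale on $[0,u_0]$, and $\Xi\le\sup M$. The binomial bound used for (11) gives $\mathbb Ee^{sM(u_0)}\le e^{4rs^2}$ for $s>0$. Doob's inequality with $s=\sigma/(8r)$ yields $\mathbb P(\Xi>\sigma)\le e^{-\sigma^2/(16r)}\le1/r$. Since $\Xi\le2r$, we get $\mathbb E(\Xi-\sigma)^+\le2$. With (11), $\mathbb EZ\le3$.

Lemma A.3 now proves the first statement. For the second, it remains to show that $\mathbb E\Lambda_{\mathsf C}=O(\log r/(\gamma r))\,\mathrm{OPT}$.

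*Rationing within the coalition.* The function $-\ln(1-F)$ is convex, is zero at $0$, and is at least $\ln2$ at $p_0$. Its slope beyond $p_0$ is therefore at least $1/(2p_0)$. Condition as in Step 4 of Lemma A.3, and put $K=D_{\mathsf C}(p^*)$ and $k=\min\{W,K\}$. The $K$ excesses $V_i-p^*$ are i.i.d. and are stochastically dominated by an exponential variable with mean $2p_0$. The $k$ smallest of $K$ standard exponentials have expected sum
$$\sum_{i=1}^k\frac{k-i+1}{K-i+1}\le\frac{k^2}K,$$
where $0/0=0$. Also $rp_0\le mI\le3\,\mathrm{OPT}$. Hence
$$\mathbb E\Lambda_{\mathsf C}\le\frac{6\,\mathrm{OPT}}r\,\mathbb E[k^2/K].\tag{12}$$

By (2),
$$W\le\overline W:=(Y(p_0)-r)^++\sup_{x\le u_0}|M(x)|+\sigma+1.$$
Binomial moment bounds and Doob's $L^4$ inequality give $\|\overline W\|_4=O(\sqrt{r\log r})$.

Let $p_1=Q(1-r/(2m))>p_0$. If $p^*>p_1$, then $Y(p_1)>r$, which has probability at most $2/r$ by Chebyshev's inequality. Since $k^2/K\le\overline W$, Cauchy–Schwarz shows that this event contributes $O(\sqrt{\log r})$ to $\mathbb E[k^2/K]$.

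Otherwise $K\ge K_1:=D_{\mathsf C}(p_1)$, so $k^2/K\le2\overline W^2/(K_1+1)$. The variable $K_1$ is binomial with mean $\gamma r/2$, so
$$\mathbb E\frac1{(K_1+1)^{2}}\le2\,\mathbb E\frac1{(K_1+1)(K_1+2)}\le\frac8{(\gamma r)^2}.$$
A second application of Cauchy–Schwarz gives $\mathbb E[k^2/K]=O(\log r/\gamma)$. Substituting into (12) completes the proof. ∎
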